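# Optimal bounds for variance functionals on monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ run over the nondecreasing functions on $(0,1)$ with zero mean and unit $L^2$ norm. For every probability density $h$ on $(0,1)$, we determine the supremum and infimum of the variance and of the second moment of $g$ with respect to $h$. For continuous $h$, we reduce the description of the closed joint range of the mean and variance to an explicit family with finitely many parameters. We also prove that two-point populations yield the optimal upper bound, in population variance units, on the variance of every linear combination of order statistics of an i.i.d. sample. The same holds under sampling without replacement and progressive type II censoring, and for lifetimes of coherent systems with i.i.d. components.

*Mathematics subject classification (2020):* 26D15, 60E15, 62G30.

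*Key words and phrases:* monotone function, variance, optimal bound, greatest convex minorant, $L$-statistic, maximal correlation.

## 1. Introduction and motivation

Put
$$\mathcal C=\{g\in L^2(0,1):\ g\nearrow,\ \textstyle\int g=0,\ \|g\|=1\}.$$
Integrals without limits are taken over $(0,1)$. Rychlik [16] found the supremum over $\mathcal C$ of every continuous linear functional $T_h(g)=\int gh$. Positive suprema come from the greatest convex minorants of Moriguti [12], and the others from two-valued functions. Here we solve the corresponding problem for second moments.

The elements of $\mathcal C$ are the standardized quantile functions $g=(F^{-1}-\mu)/\sigma$ of populations with mean $\mu$ and variance $0<\sigma^2<\infty$. Suppose that a statistic $Y$ is distributed as $F^{-1}(V)$, where $V$ has a density $h$ not depending on $F$. Order statistics, records, generalized order statistics [5], and lifetimes of coherent and mixed systems with i.i.d. components are of this type. Then
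$$\mathbb E\frac{Y-\mu}{\sigma}=\int gh,\qquad \frac{\mathbb E(Y-\mu)^2}{\sigma^2}=\int g^2h,\qquad \frac{\operatorname{Var}Y}{\sigma^2}=\int g^2h-\Big(\int gh\Big)^2. \tag{1.1}$$
For an $L$-statistic $L=\sum_{i=1}^nc_iX_{i:n}$, the expectation is again linear in $g$. Its variance involves joint distributions of order statistics and needs separate treatment.

Optimal variance bounds are known for particular statistics. Moriguti [11] studied extremes from symmetric populations, Yang [18] the median, Papadatos [13] single order statistics, and Klimczak and Rychlik [6] $k$th records. Single order statistics from symmetric populations are treated in [14, 3], and those from urn models in [4]. Miziuła and Rychlik [10] optimized the variances of system lifetimes over all exchangeable dependence structures.

General bounds in the i.i.d. case are due to Jasiński, Navarro and Rychlik [2] for systems, and to Kozyra and Rychlik [7] for $L$-statistics. Like [13], they rest on Hoeffding's covariance identity. They bound the variance by
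$$\sigma^2\sup_{0<u\le v<1}\frac{K(u,v)}{u(1-v)}, \tag{1.2}$$
where $K(u,v)$ is the covariance of the values that the statistic takes for the quantile functions $\mathbf 1_{(u,1)}$ and $\mathbf 1_{(v,1)}$. This bound is optimal if the supremum can be taken along the diagonal, which has been checked in special cases, such as spacings. To our knowledge, neither the general validity of this condition nor the optimal bound in its absence has been established. Recently Li, Peng, Shao and Teo [8] derived necessary first-order conditions for extrema of $\int\phi(g)h$, and global solutions for convex piecewise linear $\phi$.

In Section 2 we find the optimal upper and lower bounds on both quadratic functionals in (1.1), for every density $h$. Apart from functions with at most three values, only two one-parameter families are needed. Their members combine the two mechanisms of [16], a jump and a convex minorant. In Section 3, for continuous $h$, we describe the closure of the set of all possible pairs of first and second moments. Its projection onto the first axis gives the bounds of [16]. In Section 4 we show that the diagonal condition holds for all $L$-statistics and all coherent systems based on i.i.d. variables, and we treat three further models. For mixed systems the condition can fail, and Section 2 supplies the optimal bound.

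We use two symmetries. Lower bounds follow from upper ones by changing the sign of the functional. The *reflection*, which replaces $h(x)$ by $\check h(x)=h(1-x)$ and $g(x)$ by $-g(1-x)$, preserves $\mathcal C$ and $\int g^2h$, and changes the sign of $\int gh$.

## 2. Bounds for arbitrary weights

Let $h\in L^1(0,1)$ and $\kappa\in\mathbb R$. For $g\in\mathcal C$ with $g^2h$ integrable, define
$$Q(g)=\int g^2h-\kappa\Big(\int gh\Big)^2 .$$
Put $w(x)=1+\kappa(x-\int h)$, and assume that
$$w(h)\ge0\quad\text{a.e.} \tag{2.1}$$
For a density $h$, this holds for the pairs $(h,1)$, $(-h,-1)$, $(h,0)$ and $(-h,0)$. They correspond to the upper and lower bounds on the variance and on the second moment in (1.1). If $\int g^2h=\infty$ for a density $h$ and some $g\in\mathcal C$, truncation shows that both upper bounds are infinite. So the integrability restriction loses nothing.

Write $H(x)=\int_0^xh$ and
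$$\alpha(\theta)=\frac{H(\theta)}{\theta},\qquad \beta(\theta)=\frac{H(1)-H(\theta)}{1-\theta},\qquad \beta^*(\theta)=\sup_{\theta\le v<1}\beta(v),$$
$$e=\max\Big\{\limsup_{\theta\searrow0}\alpha(\theta),\ \limsup_{\theta\nearrow1}\beta(\theta)\Big\},\qquad d=\sup_{0<u\le v<1}\min\{\alpha(u),\beta(v)\}.$$
Let $h_\theta$ equal $\alpha(\theta)$ on $(0,\theta)$. On $(\theta,1)$, let it be the right derivative of the greatest convex minorant of $H|_{[\theta,1]}$. Moriguti's inequality ([12]; see also [16, Theorem 1]) states that
$$\int_\theta^1fh\le\int_\theta^1fh_\theta \tag{2.2}$$
for nondecreasing $f$ for which the integrals are finite. Equality holds iff $f$ is constant on each interval where the minorant lies strictly below $H$.

At almost every point, $h_\theta$ equals either $h$ or an average of $h$. Hence $w(h_\theta)\ge0$ and $\int w(h_\theta)=1$. Also $h_\theta\le\beta^*(\theta)$ on $(\theta,1)$, because the line with this slope through $(1,H(1))$ minorizes $H$ there. Consider the equation
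$$\Phi_\theta(\lambda):=\int\frac{w(h_\theta)}{\lambda-h_\theta}=0,\qquad \beta^*(\theta)<\lambda<\alpha(\theta). \tag{2.3}$$
The function $\Phi_\theta$ is continuous and strictly decreasing on this possibly empty interval. Thus there is at most one root $\lambda(\theta)$. Let $\ell(h)$ be the supremum of the roots over $0<\theta<1$, with $\sup\emptyset=-\infty$.

**THEOREM 1.** *If $h\in L^1(0,1)$ and $\kappa$ satisfy* (2.1), *then*
$$\sup Q=\max\{e,\ d,\ \ell(h),\ \ell(\check h)\}. \tag{2.4}$$
*Each root $\lambda(\theta)$ is the value of $Q$ at the standardized version of*
$$y_\theta=\frac1{\lambda(\theta)-h_\theta}. \tag{2.5}$$
*The number $e$ is a limit of values of $Q$ at two-valued functions, and $d$ does not exceed the supremum of $Q$ over functions with at most three values.*

*Proof.* Adding a constant to $h$ adds the same constant to both sides of (2.4). So we may assume that $\int h=0$ and $w(x)=1+\kappa x$. For bounded $f$, put $\bar f=\int f$ and
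$$D_\lambda(f)=\int f^2(h-\lambda)-2\bar f\,T_h(f)+\lambda\bar f^{\,2}-\kappa T_h(f)^2 .$$
If $f$ is nonconstant and nondecreasing, with standardized version $g$, then
$$D_\lambda(f)=\|f-\bar f\|^2\,(Q(g)-\lambda).$$
If $\int fw(h)=0$, that is, $\bar f=-\kappa T_h(f)$, then
$$D_\lambda(f)=\int f^2(h-\lambda)+\kappa\,w(\lambda)\,T_h(f)^2. \tag{2.6}$$
Put $\kappa^+=\max\{\kappa,0\}$. Using (2.6) for $\kappa>0$ and the definition for $\kappa\le0$, we get
$$D_\lambda(f)\ge\int f^2(h-\lambda)\quad\text{if}\quad \int f(1+\kappa^+h)=0\ \text{ and }\ 1+\kappa^+\lambda\ge0. \tag{2.7}$$

We first show that none of the four numbers in (2.4) exceeds $\sup Q$. At the two-valued element of $\mathcal C$ with a jump at $\theta$, the value of $Q$ is
$$\frac{H(\theta)\,[1-2\theta-\kappa H(\theta)]}{\theta(1-\theta)} .$$
This is $\alpha(\theta)(1+o(1))$ as $\theta\searrow0$ and $\beta(\theta)(1+o(1))$ as $\theta\nearrow1$, which proves the claim about $e$.

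Given $u\le v$, put $\lambda=\min\{\alpha(u),\beta(v)\}$. Since $1+\kappa^+h\ge0$, there are $a,b\ge0$, not both zero, for which $f=-a\mathbf 1_{(0,u)}+b\mathbf 1_{(v,1)}$ and $\lambda$ satisfy the conditions of (2.7). Hence $D_\lambda(f)\ge0$, which proves the claim about $d$.

Now let $\lambda=\lambda(\theta)$, $y=y_\theta$ and $t=T_h(y)$. The function $y$ is bounded. It is a negative constant on $(0,\theta)$, and it is positive and nondecreasing on $(\theta,1)$. By the equality case of (2.2), $\int y^jh=\int y^jh_\theta$ for $j=1,2$. Thus (2.3) says that $\int yw(h)=0$, and
$$\int y^2(h-\lambda)=-\bar y=\kappa t,\qquad 1=\int y(\lambda-h)=-t\,w(\lambda).$$
By (2.6), $D_\lambda(y)=0$, as claimed. Reflection handles $\ell(\check h)$.

We turn to the opposite inequality. Every admissible $g$ is an a.e. limit of nondecreasing step functions dominated by $|g|$, so it suffices to consider step functions. Suppose that the value of $Q$ at one of them exceeds the right-hand side $M$ of (2.4). The elements of $\mathcal C$ that are constant on the cells of its partition form a compact set. Let $g$ maximize $Q$ on this set, and put $\Lambda=Q(g)>M$ and $t=T_h(g)$.

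Let $I_1,\dots,I_m$, $m\ge2$, be the successive maximal intervals on which $g$ is constant. Let $\tilde h$ be obtained by averaging $h$ over each of them. On the space of functions constant on every $I_j$, the quadratic form $D_\Lambda$ has a local maximum at $g$. So it is stationary at $g$ and negative semidefinite. Stationarity gives
$$(g-\kappa t)(\tilde h-\Lambda)=t\,w(\Lambda). \tag{2.8}$$

We check that the right-hand side is nonzero. Direct expansion yields
$$w(\Lambda)=1+\kappa Q(g)=\int(g-\kappa t)^2w(h)\ge0 .$$
If this vanishes, then $\kappa\ne0$, and $w(h)=0$ a.e. on $I_1$ or on $I_m$. There $h=\Lambda$, so $\Lambda\le e$, a contradiction. If $t=0$, then (2.8) gives $\tilde h=\Lambda$ on $I_1\cup I_m$, so $\Lambda\le d$, again a contradiction.

After a reflection, if necessary, we have $t<0$. Then
$$y:=\frac{g-\kappa t}{|t|\,w(\Lambda)}=\frac1{\Lambda-\tilde h},\qquad \int yw(\tilde h)=0 . \tag{2.9}$$
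The function $w(\tilde h)$ is a probability density, and $y$ has no zeros. Therefore $y<0$ on some $I_j$ where $w(\tilde h)>0$.

On the other hand, $y<0$ means that $\tilde h>\Lambda$, and this can happen on at most one $I_j$. Indeed, two such intervals would support a nonzero step function $f$ with $\int f(1+\kappa^+h)=0$, and (2.7) would give $D_\Lambda(f)>0$. Since $y$ is nondecreasing, the exceptional interval is $I_1=(0,\theta)$. We conclude that
$$\alpha(\theta)>\Lambda,\qquad w(\alpha(\theta))>0,\qquad \beta^*(\theta)\le d<\Lambda,$$
where the last assertion follows from the first and the definition of $d$.

On $(\theta,1)$ the function $\tilde h=\Lambda-1/y$ is nondecreasing. The function
$$\psi(x)=\frac{w(x)}{\Lambda-x}=\frac{w(\Lambda)}{\Lambda-x}-\kappa$$
is convex for $x<\Lambda$. By (2.9) and (2.2),
$$\Phi_\theta(\Lambda)=\int_\theta^1[\psi(h_\theta)-\psi(\tilde h)]\ge\int_\theta^1\psi'(\tilde h)(h_\theta-\tilde h)=\int_\theta^1\psi'(\tilde h)(h_\theta-h)\ge0 .$$
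But $\Phi_\theta(\lambda)\to-\infty$ as $\lambda\nearrow\alpha(\theta)$. Hence (2.3) has a root $\lambda(\theta)\ge\Lambda>M$, which is impossible. □

For a density $h$, equation (2.3) reads $\int h_\theta/(\lambda-h_\theta)=0$ for the variance, and $\int1/(\lambda-h_\theta)=0$ for the second moment. An equation of a similar kind occurs in Moriguti's study [11] of the sample maximum. The following examples exhibit three types of extremal population.

First let $h$ be a unimodal density. Its average over the middle one of three adjacent intervals is at least the smaller of the other two averages. Hence $d\le1$. For the same reason, $\alpha(\theta)>\beta^*(\theta)$ forces $\beta(v)\le\beta(\theta)$ for all $v\ge\theta$, so that (2.5) is two-valued. The optimal upper bounds are therefore
$$\frac{\operatorname{Var}Y}{\sigma^2}\le\sup_\theta\frac{H(\theta)[1-H(\theta)]}{\theta(1-\theta)},\qquad \frac{\mathbb E(Y-\mu)^2}{\sigma^2}\le\sup_\theta\Big\{\frac{1-\theta}{\theta}H(\theta)+\frac{\theta}{1-\theta}[1-H(\theta)]\Big\}.$$
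Here $d$ can be dropped because both suprema are at least $1$, as one sees at $H(\theta)=1/2$ and at $\theta=1/2$, respectively. The first formula contains the bounds for order statistics [13] and $k$th records [6].

Next consider the mixed system that chooses $X_{2:n}$ or $X_{n-1:n}$ with equal probabilities. Here $\beta(1-u)=\alpha(u)$ and $e=0$. For large $n$ we have $\alpha(1/n)>2$, so $\alpha$ attains its maximum $\alpha^*$ in $(0,1/2)$. Thus $d=\alpha^*$. No root exceeds $\alpha^*$, so the optimal variance bound is $\alpha^*\sigma^2$, and a three-point population attains it. Two-point populations give only $\sigma^2\max(\alpha\beta)<\alpha^*\sigma^2$, whereas (1.2) equals $(\alpha^*)^2\sigma^2$.

Finally, let $h(x)$ equal $0$, $5$ and $\frac{25}{16}(x-\frac15)$ on $(0,\frac1{10})$, $(\frac1{10},\frac15)$ and $(\frac15,1)$, respectively, and let $\kappa=1$. Then $e$, $d$ and $\ell(\check h)$ are at most $\sup\beta=5/4$. However,
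$$\Phi_{1/5}(1.7)=-0.425+1.088\ln(34/9)-1>0 .$$
So the optimal constant is $\ell(h)>1.7$. It comes from the functions (2.5), which here are strictly increasing near $1$. The corresponding populations have both an atom and a continuous part.

## 3. Joint bounds

We now ask which second moments are compatible with a given mean. Let $h\ne0$ be continuous on $[0,1]$. Subtracting a constant from $h$ only shifts $S_h(g)=\int g^2h$ on $\mathcal C$, so we assume that $\int h=0$. In this case $e=\max\{h(0),h(1)\}$.

Let $\mathcal B$ be defined like $\mathcal C$, with $\|g\|\le1$ in place of $\|g\|=1$. Let $\underline h$ and $\overline h$ be the derivatives of the greatest convex minorant and the least concave majorant of $H$ on $[0,1]$. By [16, Theorem 2], $T_h(\mathcal B)=[t_-,t_+]$, where $t_-=-\|\overline h\|$ and $t_+=\|\underline h\|$. A nonzero end-point is attained only by $\overline h/t_-$ or $\underline h/t_+$, respectively.

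For $0\le\theta_1\le\theta_2\le\theta_3\le1$, define $h_{\theta_1,\theta_2,\theta_3}$ as the average of $h$ on each of $(0,\theta_1)$, $(\theta_1,\theta_2)$ and $(\theta_2,\theta_3)$. On $(\theta_3,1)$, let it be the derivative of the greatest convex minorant of $H|_{[\theta_3,1]}$.

**THEOREM 2.** *Let $h\ne0$ be continuous on $[0,1]$, with $\int h=0$. The closure of $\{(T_h(g),S_h(g)):g\in\mathcal C\}$ is*
$$\mathcal R=\{(t,s):\ t_-\le t\le t_+,\ -s_{-h}(-t)\le s\le s_h(t)\},$$
*where*
$$s_h(t)=e+\max\Big\{\int g^2(h-e):\ g\in\mathcal B,\ T_h(g)=t\Big\}. \tag{3.1}$$
*For $t_-<t<t_+$, the maximum is attained either by a function with at most three values or, possibly after reflection, by a function*
$$g=a+\frac{b}{\lambda-h_{\theta_1,\theta_2,\theta_3}},\qquad b>0,\quad \lambda\ge e, \tag{3.2}$$
*with $\|g\|=1$ unless $\lambda=e$. If $t=0$ is an end-point of $[t_-,t_+]$, then $s_h(0)=e$.*

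*Proof.* We first show that the closure consists of the points
$$\big(T_h(g),\ S_h(g)+r_0h(0)+r_1h(1)\big),\qquad g\in\mathcal B,\quad r_0,r_1\ge0,\quad r_0+r_1=1-\|g\|^2. \tag{3.3}$$
Every $g\in\mathcal B$ satisfies
$$|g(x)|\le\min\{x,1-x\}^{-1/2}. \tag{3.4}$$
By Helly's theorem, any sequence $g_k\in\mathcal C$ has a subsequence converging a.e., and hence in $L^1$, to some $g\in\mathcal B$. The convergence is bounded on compact subintervals. So along a further subsequence, the probability measures $g_k^2\,dx$ converge weakly to $g^2dx$ plus masses $r_0,r_1$ at $0,1$. Thus every point of the closure has the form (3.3). Conversely, (3.3) is approached as $\varepsilon\searrow0$ by the standardized versions of
$$g-\sqrt{r_0/\varepsilon}\,\mathbf 1_{(0,\varepsilon)}+\sqrt{r_1/\varepsilon}\,\mathbf 1_{(1-\varepsilon,1)} .$$

The set $\mathcal B_t=\{g\in\mathcal B:T_h(g)=t\}$ is convex. By (3.3), each vertical section of the closure is therefore connected, and it is also compact. This proves the formula for $\mathcal R$ and the existence of the maximum in (3.1).

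Suppose that $t_+=0$. Then $H\ge0$, and so $e\ge h(0)\ge0$. By the equality case of (2.2), every $g\in\mathcal B_0$ is constant on the components of $\{H>0\}$. Since $h=0$ a.e. elsewhere, $S_h(g)=0$, and hence $s_h(0)=e$. The case $t_-=0$ follows by reflection.

Now let $t_-<t<t_+$, and let $g$ be a maximizer. Since $\mathcal B_t$ is convex, $g$ also maximizes the linear functional $f\mapsto\int fg(h-e)$ over $\mathcal B_t$. This is a convex program on the cone of nondecreasing functions in $L^2$. It has a feasible point with $\|f\|<1$, and $(0,t)$ is interior to the image of the cone under $f\mapsto(\int f,T_h(f))$. These conditions guarantee Lagrange multipliers (see [9, Chapter 8]). Thus there are $a,b\in\mathbb R$ and $\lambda\ge e$, with $(\lambda-e)(1-\|g\|)=0$, such that
$$\int k\,(f-g)\le0\ \text{ for all nondecreasing } f\in L^2,\quad\text{where}\quad k=(g-a)(h-\lambda)+b .$$

Let $\tilde h$ be the conditional expectation of $h$ given $g$. It is the average of $h$ on each interval where $g$ is constant, and it equals $h$ elsewhere. Take $f=g\pm\varepsilon\phi(g)$ with $\phi$ bounded and Lipschitz. This shows that the conditional expectation of $k$ given $g$ vanishes. Taking also $f=g-\mathbf 1_{(0,x)}$, we obtain
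$$(g-a)(\lambda-\tilde h)=b\ \text{ a.e.},\qquad \int_0^x(g-a)(h-\tilde h)\ge0,\quad 0<x<1. \tag{3.5}$$

*Case $b\ne0$.* By reflection we may assume that $b>0$. Then there is $\theta_3$ such that $g<a$ on $(0,\theta_3)$ and $g>a$ on $(\theta_3,1)$. On the first interval, $\tilde h>\lambda$. We claim that $g$ is a.e. equal there to a function with at most three values.

Suppose not. Let $W$ be the space of functions $\phi(g)$, where $\phi$ is bounded, Lipschitz, and zero on $[a,\infty)$. Its dimension is at least four. The functionals $\int\delta$, $\int\delta h$ and $\int\delta g$ are linearly independent on $W$. This follows from (3.5), because a nontrivial combination of $1$, $\lambda-b/(x-a)$ and $x$ has at most two zeros.

Choose $\delta_1\in W\setminus\{0\}$ annihilated by all three functionals. Choose $\delta_2\in W$ annihilated by the first two, with $\int\delta_2g=1$. For small $\varepsilon\ne0$, the implicit function theorem gives $\eta=O(\varepsilon^2)$ such that $\delta=\varepsilon\delta_1+\eta\delta_2$ satisfies $\|g+\delta\|=\|g\|$. Then $g+\delta\in\mathcal B_t$, and the objective in (3.1) increases by
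$$\int(2g\delta+\delta^2)(h-\lambda)=2\int k\delta+\int\delta^2(\tilde h-\lambda)=\int\delta^2(\tilde h-\lambda)>0 .$$
This contradiction proves the claim.

On $(\theta_3,1)$ the function $\tilde h=\lambda-b/(g-a)$ is nondecreasing, so $\tilde H(x)=\int_0^x\tilde h$ is convex there. Outside the open intervals on which $g$ is constant, $\tilde H=H$ and the integral in (3.5) vanishes. On each such interval in $(\theta_3,1)$, $\tilde H$ is linear, and (3.5) gives $\tilde H\le H$. Hence $\tilde H$ is the greatest convex minorant of $H$ on $[\theta_3,1]$. Thus $\tilde h=h_{\theta_1,\theta_2,\theta_3}$ for suitable $\theta_1,\theta_2$, and (3.2) follows.

*Case $b=0$.* Put $y=g-a$. By (3.5), $h-\lambda$ integrates to zero over $\{y>x\}$ and over $\{y<-x\}$ for every $x\ge0$. Therefore $\int z^jh=\lambda\int z^j$, $j=1,2$, both for $z=y$ and for every linear combination $z$ of the indicators of these sets. It suffices to find a nondecreasing combination with at most three values, such that $\int z=\int y$ and $\|z\|=\|y\|$. Then $z+a$ is also a maximizer.

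If $y$ takes both signs, average it over $\{y>0\}$ and over $\{y<0\}$. This does not increase the norm. Then move the two nonzero values apart, keeping the integral fixed, until the norm is $\|y\|$.

Otherwise, leaving aside the trivial case $y=0$, we may assume by reflection that $y\ge0$ and $m=\int y>0$. Let $p_x$ be the measure of $\{y>x\}$, and put $z_x=m\mathbf 1_{\{y>x\}}/p_x$ when $p_x>0$. The Schwarz inequality gives $\|z_0\|\le\|y\|$. Moreover, $y$ is the mixture of the $z_x$ with respect to the probability measure $p_x\,dx/m$, so $\|z_x\|\ge\|y\|$ for some $x$. A convex combination of $z_0$ and this $z_x$ has the required properties. □

The projection $[t_-,t_+]$ of $\mathcal R$ always contains zero. This agrees with [16, Theorem 4]: for square integrable $h$, the Schwarz inequality gives $H(x)=o(\sqrt x)$, so the infimum in that theorem is zero.

As an example, take the maximum of $n\ge2$ observations, with density $nx^{n-1}$. Fix its standardized mean $t$, where $0<t<(n-1)/\sqrt{2n-1}$. For both signs of the weight, $\tilde h<\lambda$ a.e. in (3.5), so $b\ne0$ and $\theta_3=0$. Hence the largest and smallest variances are attained by standardized versions of $1/(\lambda-nx^{n-1})$, with $\lambda>n$ and $\lambda<0$, respectively.

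## 4. Bounds for $L$-statistics

For $\varphi:\{0,1\}^n\to\mathbb R$ with $\varphi(0,\dots,0)=0$, put
$$L_\varphi(x_1,\dots,x_n)=\int_{\mathbb R}\big[\varphi(\mathbf 1_{\{x_1>s\}},\dots,\mathbf 1_{\{x_n>s\}})-\varphi(1,\dots,1)\mathbf 1_{\{s<0\}}\big]ds. \tag{4.1}$$
If $\varphi$ is the structure function of a coherent system, this is the system lifetime. Given real $c_1,\dots,c_n$, let $C(j)=c_1+\dots+c_j$, with $C(0)=0$. The choice $\varphi(z)=C(n)-C(n-\sum z_i)$ gives $L_\varphi=\sum c_ix_{i:n}$.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put
$$Z^\theta=(\mathbf 1_{\{U_1>\theta\}},\dots,\mathbf 1_{\{U_n>\theta\}}),\qquad A(\theta)=\frac{\operatorname{Var}\varphi(Z^\theta)}{\theta(1-\theta)} .$$
The function $A$ is a polynomial. It equals $\operatorname{Var}L_\varphi/\sigma^2$ for a two-point population with mass $\theta$ at its lower point. For an $L$-statistic, the numerator is the variance of $C$ at a binomial $(n,\theta)$ variable, so that $A(0)=nc_1^2$ and $A(1)=nc_n^2$.

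We combine Hoeffding's identity with the tensorization of maximal correlation, due to Witsenhausen [17]. The case we need is derived within the proof.

**THEOREM 3.** *Let $X_1,\dots,X_n$ be i.i.d. with variance $0<\sigma^2<\infty$. For every $\varphi$ as above,*
$$\operatorname{Var}L_\varphi(X_1,\dots,X_n)\le\sigma^2\max_{0\le\theta\le1}A(\theta), \tag{4.2}$$
*and the bound is optimal. If $\varphi$ is not affine, equality holds iff the population has two support points and the mass of the lower one maximizes $A$.*

*Proof.* Let $0<u\le v<1$, and let $\xi_i$ and $\eta_i$ be the standardized coordinates of $Z^u$ and $Z^v$. Then
$$\mathbb E\,\xi_i\eta_i=\rho(u,v):=\Big[\frac{u(1-v)}{v(1-u)}\Big]^{1/2}\le1 .$$
Expand in the two orthonormal product bases:
$$\varphi(Z^u)=\sum_Ja_J\prod_{i\in J}\xi_i,\qquad \varphi(Z^v)=\sum_Jb_J\prod_{i\in J}\eta_i,$$
where $J$ runs over the subsets of $\{1,\dots,n\}$. Independence and the Schwarz inequality give
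$$K(u,v):=\operatorname{Cov}(\varphi(Z^u),\varphi(Z^v))=\sum_{J\ne\emptyset}a_Jb_J\,\rho(u,v)^{|J|}\le u(1-v)\sqrt{A(u)A(v)}. \tag{4.3}$$
If $\varphi$ is not affine, then $a_J\ne0$ for some $|J|\ge2$, and $A(v)>0$. In that case (4.3) is strict for $u<v$.

The integrand of (4.1) is bounded and vanishes for $|s|>\max|x_i|$. Hence Fubini's theorem applies, and
$$\operatorname{Var}L_\varphi=2\iint_{s<t}K(F(s),F(t))\,ds\,dt,\qquad \sigma^2=2\iint_{s<t}F(s)[1-F(t)]\,ds\,dt, \tag{4.4}$$
where $K=0$ if an argument is $0$ or $1$. Now (4.2) follows from (4.3), and two-point populations show that it is optimal. If $F$ has at least three support points, then $0<F(s)<F(t)<1$ on a set of positive measure. So (4.2) is then strict for every nonaffine $\varphi$. □

In particular, (4.3) shows that the supremum in (1.2) can be taken along the diagonal for all $L$-statistics and all coherent systems.

The proof also gives a matrix inequality. Applying $2\sqrt{xy}\le x+y$ in (4.3), we obtain
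$$\operatorname{Var}L_\varphi\le\int_{\mathbb R}A(F(s))\,\mathbb E\big[(X_1-\mu)\mathbf 1_{\{X_1>s\}}\big]\,ds .$$
The weight is nonnegative, has integral $\sigma^2$, and does not depend on $\varphi$. Thus the covariance matrix of $(X_{1:n},\dots,X_{n:n})$ is dominated, in the positive semidefinite order, by a mixture of the corresponding matrices for two-point populations with the same variance.

For instance, the mean of the three central values among five observations has $A=(10q+30q^2-25q^3+4q^4)/9$, where $q=\theta(1-\theta)$. This increases for $0\le q\le1/4$. So the variance is at most $4\sigma^2/9$, with equality only for symmetric two-point populations.

We next treat three further models. For the third, recall [5] that generalized order statistics with parameters $\gamma_1,\dots,\gamma_n>0$ are
$$X_{(j)}=F^{-1}(1-e^{-\tau_j}),\qquad \tau_j=E_1/\gamma_1+\dots+E_j/\gamma_j,$$
with independent standard exponential $E_i$. Put $\gamma_{n+1}=0$. Progressive type II censoring is the case in which all differences $\gamma_j-\gamma_{j+1}$ are positive integers.

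**THEOREM 4.** *Consider populations with $0<\sigma^2<\infty$, and arbitrary real $c_1,\dots,c_n$.*

(i) *For i.i.d. samples from symmetric populations, the supremum of $\operatorname{Var}L_\varphi/\sigma^2$ equals its supremum over symmetric populations with at most three support points.*

(ii) *For samples of size $n$ drawn without replacement from populations of a fixed size $N$, the supremum of $\operatorname{Var}(\sum c_iX_{i:n})/\sigma^2$ is attained by a two-valued population.*

(iii) *If $\gamma_j-\gamma_{j+1}\ge1$ for $j=1,\dots,n$, the supremum of $\operatorname{Var}(\sum c_jX_{(j)})/\sigma^2$ equals its supremum over two-point populations.*

*Proof.* (i) Assume that $\mu=0$. Put $\zeta_i^s=\operatorname{sgn}(X_i)\mathbf 1_{\{|X_i|>s\}}$ and $p_s=\mathbb P(|X_1|>s)$. From (4.1),
$$L_\varphi(X_1,\dots,X_n)=\int_0^\infty L_\varphi(\zeta^s)\,ds,\qquad\text{and}\qquad \sigma^2=2\iint_{0<s<t}p_t\,ds\,dt .$$
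For $p_s>0$, the functions of $\zeta_i^s$ have the orthonormal basis
$$1,\qquad \frac{\zeta_i^s}{\sqrt{p_s}},\qquad \frac{(\zeta_i^s)^2-p_s}{\sqrt{p_s(1-p_s)}},$$
with the last element omitted if $p_s=1$. For $s<t$ with $p_t>0$, symmetry makes the matrix of inner products between the two bases diagonal. Its diagonal entries are $1$, $\sqrt{p_t/p_s}$ and, if present, $\rho(p_t,p_s)\le\sqrt{p_t/p_s}$. The product expansion used in (4.3) now gives
$$\operatorname{Cov}(L_\varphi(\zeta^s),L_\varphi(\zeta^t))\le p_t\Big[\frac{\operatorname{Var}L_\varphi(\zeta^s)}{p_s}\cdot\frac{\operatorname{Var}L_\varphi(\zeta^t)}{p_t}\Big]^{1/2}.$$
Both fractions are variance ratios for symmetric populations on $\{-1,0,1\}$. Integration proves (i).

In (ii) and (iii), the number of observations not exceeding $s$ has the form $B_{F(s)}$, where the process $B_u$ does not depend on the population. Formula (4.4) holds with $K(u,v)=\operatorname{Cov}(C(B_u),C(B_v))$. So it suffices to show that correlations between functions of $B_u$ and of $B_v$, $u<v$, do not exceed $\rho(u,v)$.

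(ii) We use the method of polynomial regressions (see [15]). Label the population in nondecreasing order. For $u=a/N$, the variable $B_u$ counts the drawn labels not exceeding $a$. Let $v=b/N$, with $0<a<b<N$. Writing $(x)_j$ for falling factorials, we have
$$\mathbb E[(B_u)_j\mid B_v]=\frac{(a)_j}{(b)_j}(B_v)_j,\qquad \mathbb E[(n-B_v)_j\mid B_u]=\frac{(N-b)_j}{(N-a)_j}(n-B_u)_j .$$
If $B_u$ takes $r+1$ values, then $r\le\min\{a,N-a\}$, and $1,B_u,\dots,B_u^r$ form a basis of the functions of $B_u$. In this basis the self-adjoint operator $f\mapsto\mathbb E[\mathbb E(f\mid B_v)\mid B_u]$ is triangular. Its eigenvalues on centered functions are therefore
$$\frac{(a)_j(N-b)_j}{(b)_j(N-a)_j}\le\frac{a(N-b)}{b(N-a)}=\rho(u,v)^2,\qquad 1\le j\le r .$$
This gives the required correlation bound.

(iii) We use a semigroup argument of the Bakry–Émery type [1]. The process $N_t=B_{1-e^{-t}}$ is a pure birth process on $\{0,\dots,n\}$, started at $0$, with rates $r(j)=\gamma_{j+1}$. Let $P_t$ be its semigroup and $Gf=r\Delta f$ its generator, where $\Delta f(j)=f(j+1)-f(j)$ and $\Delta f(n)=0$. Put
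$$\Gamma f=G(f^2)-2fGf=r(\Delta f)^2 .$$
By assumption $Gr\le-r$, and so $P_tr\le e^{-t}r$. In particular, the densities of $1-e^{-\tau_j}$ are bounded by $\gamma_1$, which justifies (4.4). The Schwarz inequality gives
$$r\,\Gamma P_tf=(GP_tf)^2=(P_t(r\Delta f))^2\le P_tr\cdot P_t\Gamma f .$$
Hence $\Gamma P_tf\le e^{-t}P_t\Gamma f$, the case of state $n$ being trivial.

Fix $f$ and $t$, and put $V(s)=\operatorname{Var}\big(P_{t-s}f(N_s)\big)$ for $0\le s\le t$. Then $V(0)=0$ and $V'(s)=P_s\Gamma P_{t-s}f(0)$. By the last inequality, $e^{-s}V'(s)$ is nondecreasing. Thus $V$ is a convex function of $e^s-1$, and
$$\operatorname{Var}\mathbb E[f(N_t)\mid N_s]\le\frac{e^s-1}{e^t-1}\operatorname{Var}f(N_t).$$
For $u=1-e^{-s}$ and $v=1-e^{-t}$, the factor on the right is $\rho(u,v)^2$. □

We do not determine the optimal lower bound for a general $L$-statistic, but we can decide when it is positive. The necessity of the following condition was observed in [7].

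**THEOREM 5.** *For i.i.d. samples with $0<\sigma^2<\infty$, the infimum of $\operatorname{Var}(\sum c_iX_{i:n})/\sigma^2$ is positive iff $c_1c_n\ne0$.*

*Proof.* Necessity follows from the values of $A(0)$ and $A(1)$. The case $n=1$ is trivial. Let $n\ge2$ and $c_1c_n\ne0$, and suppose that the variances of $L_k=\sum c_ig_k(U_{i:n})$ tend to zero for some $g_k\in\mathcal C$. By (3.4), we may assume that $g_k\to g$ a.e. and in $L^1$.

Then $\sum c_ig(u_i)$ takes one and the same value for almost all $u_1<\dots<u_n$. Varying $u_1$ shows that $g$ is constant, so $g=0$. Consequently $\mathbb EL_k^2\to0$, and by monotonicity $g_k\to0$ uniformly on $[1/3,2/3]$.

On the event that $U_1<1/3$ and all other $U_i$ lie in $[1/3,2/3]$, we have $L_k=c_1g_k(U_1)+o(1)$ uniformly. Hence $\int_0^{1/3}g_k^2\to0$. In the same way, $c_n\ne0$ gives $\int_{2/3}^1g_k^2\to0$. This contradicts $\|g_k\|=1$. □

## References

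[1] D. Bakry, M. Émery, *Diffusions hypercontractives*, Séminaire de Probabilités XIX, Lecture Notes in Math., **1123**, Springer, Berlin, 1985, 177–206.

[2] K. Jasiński, J. Navarro, T. Rychlik, *Bounds on variances of lifetimes of coherent and mixed systems*, J. Appl. Probab., **46** (2009), 894–908.

[3] K. Jasiński, T. Rychlik, *Maximum variance of order statistics from symmetric populations revisited*, Statistics, **47** (2013), 422–438.

[4] K. Jasiński, T. Rychlik, *Inequalities for variances of order statistics originating from urn models*, J. Appl. Probab., **53** (2016), 162–173.

[5] U. Kamps, *A Concept of Generalized Order Statistics*, Teubner, Stuttgart, 1995.

[6] M. Klimczak, T. Rychlik, *Maximum variance of $k$th records*, Statist. Probab. Lett., **69** (2004), 421–430.

[7] P. M. Kozyra, T. Rychlik, *Lower and upper bounds on the variances of spacings*, Ann. Inst. Statist. Math., **69** (2017), 417–428.

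[8] Z. Li, Y. Peng, H. Shao, C.-P. Teo, *The geometry of worst-case distributions: distorted utilities under moment ambiguity*, arXiv:2606.24294, 2026.

[9] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[10] P. Miziuła, T. Rychlik, *Extreme dispersions of semicoherent and mixed system lifetimes*, J. Appl. Probab., **52** (2015), 117–128.

[11] S. Moriguti, *Extremal properties of extreme value distributions*, Ann. Math. Statist., **22** (1951), 523–536.

[12] S. Moriguti, *A modification of Schwarz's inequality with applications to distributions*, Ann. Math. Statist., **24** (1953), 107–113.

[13] N. Papadatos, *Maximum variance of order statistics*, Ann. Inst. Statist. Math., **47** (1995), 185–193.

[14] N. Papadatos, *A note on maximum variance of order statistics from symmetric populations*, Ann. Inst. Statist. Math., **49** (1997), 117–121.

[15] N. Papadatos, T. Xifara, *A simple method for obtaining the maximal correlation coefficient and related characterizations*, J. Multivariate Anal., **118** (2013), 102–114.

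[16] T. Rychlik, *Optimal bounds for linear functionals on monotone functions*, Math. Inequal. Appl., **10** (2007), 299–310.

[17] H. S. Witsenhausen, *On sequences of pairs of dependent random variables*, SIAM J. Appl. Math., **28** (1975), 100–113.

[18] H. Yang, *On the variances of median and some other order statistics*, Bull. Inst. Math. Acad. Sinica, **10** (1982), 197–204.
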